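# The Price of Experience Replay: Fitted Q-Iteration Needs $d^{3/2}$ Samples in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is usually run with a target network and a replay buffer that is sampled uniformly and reused across target updates. When each inner loop converges, this is fitted Q-iteration (FQI). For well-covered linear MDPs of dimension $d$, Agarwal et al. (2021) showed that reverse replay on fresh data reaches constant accuracy from $\tilde O(d)$ samples. Known analyses of FQI with reused data need order $d^2$.

We show that the answer for FQI is $\tilde\Theta(d^{3/2})$. Above this threshold FQI stays accurate however long it runs. Below it, FQI can diverge exponentially on an exactly linear MDP with full coverage and constant mixing time. More generally, we determine its sample complexity from one trajectory up to logarithms, provided that the discount factor is fixed or the mixing time is at most the squared horizon. The rate contains one term caused by reusing the data and another caused by ignoring their order. Reverse replay removes the second term but not the first.

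## 1 Introduction

Two devices make Q-learning work with function approximation (Mnih et al., 2015). Online target learning freezes the value function inside the regression target, and experience replay stores transitions for later training. Agarwal et al. (2021) analyzed these devices for linear MDPs and, more generally, for MDPs with zero inherent Bellman error under linear approximation (ZIBEL).

For a fixed discount factor, their algorithm Q-Rex estimates $Q^*$ within $\epsilon$ from $\tilde O(\kappa\omega^2/\epsilon^2+\kappa\tau)$ steps of one off-policy trajectory. Here $1/\kappa$ bounds the smallest eigenvalue of the feature covariance from below, $\tau$ is the mixing time, and $\omega^2$ is at most logarithmic in the number of state-action pairs. The dimension enters only through $\kappa\ge d$.

Q-Rex departs from practice in two ways: it replays backwards, and it discards its data after each target update. A variant, Q-RexDaRe, keeps the data, but was analyzed only for tabular MDPs, where reuse improves the bound. This leaves open what ordinary replay achieves with function approximation. The usual remedy for reuse is a union bound over all value functions, which costs a factor $d$. One might suspect that this factor is an artifact, as its counterpart is for tabular MDPs.

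We show that, at constant accuracy and mixing time, exactly a factor $\sqrt d$ of it is real. Write $H=1/(1-\gamma)$ and suppose $\omega=\tilde O(1)$. For $\epsilon\lesssim\sqrt H$, FQI succeeds with
$$
\tilde O\left(\frac{\kappa H^4}{\epsilon^2}+\frac{\kappa\sqrt d\,H^3}{\epsilon}+\frac{\kappa\sqrt{d\tau}\,H^2}{\epsilon}+\kappa\tau\right)\tag{1}
$$
samples. This is tight whenever $\tau\le H^2$ or $H$ is bounded. The second term is the price of reuse, and the third is the price of ignoring the order of the data. With fewer than $cH^2\kappa\sqrt d$ samples, FQI can diverge even though its population version is a contraction. The upper bound extends to linear MDPs with finitely many actions and an arbitrary state space.

| Algorithm | Order | Data | Sample complexity | Reference |
|---|---|---|---|---|
| Q-Rex | reverse | fresh | $\tilde O(\kappa/\epsilon^2)$ | Agarwal et al. (2021) |
| FQI | uniform | reused | $\tilde O(\kappa d/\epsilon^2)$ | standard covering argument |
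| Q-RexDaRe | reverse | reused | $\tilde\Theta(\kappa/\epsilon^2+\kappa\sqrt d/\epsilon)$ | Theorems 1, 3 |
| FQI | uniform | reused | $\tilde\Theta(\kappa/\epsilon^2+\kappa\sqrt{d\tau}/\epsilon)$ | Theorems 1, 3, 4 |

*Table 1: ZIBEL MDPs with fixed $\gamma$ and $\omega=\tilde O(1)$. The common term $\kappa\tau$ is omitted. Lower bounds are for converged inner loops.*

**Organization.** Section 2 gives the setting and Section 3 the algorithms. Section 4 states the results, Section 5 explains the ideas, and Section 6 lists what remains open. All proofs are in the appendix.

### 1.1 Related Works

**Data reuse in tabular MDPs.** Planning in one empirical model is minimax optimal (A. Agarwal et al., 2020; Li et al., 2020). Cui and Yang (2020) extend this to features that are convex combinations of anchors. For signed combinations with $\ell_1$ norm $L$, they bound the cost of value iteration by $\tilde O(dL^2\,\mathrm{poly}(H)/\epsilon^2)$. Our hard instance has $L\asymp\sqrt d$, for which this is of order $d^2$.

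**FQI with function approximation.** Reuse in FQI (Ernst et al., 2005) is normally handled by uniform convergence (Munos and Szepesvári, 2008; Jin et al., 2020; Haußmann et al., 2026). For pessimistic value iteration, Xiong et al. (2023) center the argument at $V^*$, which removes the covering cost after a burn-in of order $\kappa d^2$. Even without bonuses, centering alone needs $\kappa d$ samples.

Duan and Wang (2020) obtain a second-order term of worst-case order $\kappa^{3/2}/T$ for evaluating a fixed policy. Their bound relies on linearity of the evaluation operator and involves condition numbers of the target policy. We know of no earlier bound below $\kappa d$ for control in our setting, and no matching lower bound.

**Instability.** The examples of Baird (1995) and Wang et al. (2021) amplify errors already at the population level. Under Bellman completeness, target networks with fresh data prevent this (Agarwal et al., 2021; Chen et al., 2023). Our example is a finite-sample effect. It builds on the second-order bias of plug-in values studied by Mannor et al. (2004).

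**Reverse experience replay.** We use the martingale structure of reverse replay found by Agarwal et al. (2021). The same predictable weights appear in Deshpande et al. (2018). Theorem 4 uses the bias of adaptively sampled means (Nie et al., 2018). Mikusheva and Sølvsten (2023) and Lin et al. (2023) show in other models that such biases accumulate over many regressors.

## 2 Problem Setting

**Markov decision process.** The MDP has kernel $P$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. A fixed behaviour policy generates transitions $(s_t,a_t,r_t,s_{t+1})_{t\le T}$ from an arbitrary initial state. Given the past, the law of $(r_t,s_{t+1})$ depends only on $(s_t,a_t)$. Rewards lie in $[0,1]$ and have mean $\bar r(s_t,a_t)$. Available actions may depend on the state, since repeating actions restores a common action set.

**Linear approximation.** Let $\Phi\subset\mathbb R^d$ be the set of features $\phi(s,a)$, and write $\phi_t=\phi(s_t,a_t)$. Define
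$$Q_w(s,a)=\langle\phi(s,a),w\rangle,\qquad V_w(s)=\sup_aQ_w(s,a),\qquad \|w\|_\phi=\|Q_w\|_\infty .$$
The MDP is *linear* if $\bar r(s,a)$ and $P(\cdot|s,a)$ are linear in $\phi(s,a)$. It is *ZIBEL* if each $w$ has an image $\mathcal Tw$ with $Q_{\mathcal Tw}=\bar r+\gamma PV_w$. Linear MDPs are ZIBEL. The map $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\phi$, and its fixed point $w^*$ satisfies $Q_{w^*}=Q^*$.

### 2.1 Assumptions

We work under the assumptions of Agarwal et al. (2021), with the usual definition of mixing time.

**Assumption 1.** The MDP is ZIBEL. The set $\Phi$ is compact, spans $\mathbb R^d$, and lies in the Euclidean unit ball.

**Assumption 2.** The chain $(s_t,a_t)$ has a stationary law $\mu$. From any start, it is within $1/4$ of $\mu$ in total variation after $\tau$ steps.

**Assumption 3.** $\Sigma:=\mathbb E_\mu\phi\phi^\top\succeq I/\kappa$.

These give $\kappa\ge d$ and $\|w\|_\phi\le\|w\|_2\le\sqrt\kappa\|w\|_\phi$. With $\mathcal N$ denoting covering numbers, put
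$$C_K=\int_0^\infty\sqrt{\log\mathcal N(K,\|\cdot\|_2,r)}\,dr,\qquad\omega=1+C_\Phi .$$
For finite $\Phi$ we have $\omega\le C\sqrt{\log(2|\Phi|)}$. Throughout, $C$ and $c$ are large and small universal constants that may change between occurrences, $\delta\in(0,1/2)$, and $\ell=\log(T/\delta)$.

## 3 The Algorithms

Both algorithms start from $w_0=0$ and use the same $T$ transitions in every outer iteration. We write $Q_k=Q_{w_k}$ and $V_k=V_{w_k}$.

**Uniform replay (FQI).** With the target frozen at $w_k$, Q-learning on uniform samples from the buffer is stochastic gradient descent on
$$v\mapsto\frac1T\sum_{t\le T}\big(r_t+\gamma V_k(s_{t+1})-\langle\phi_t,v\rangle\big)^2.$$
FQI sets $w_{k+1}=\hat{\mathcal T}w_k$, the minimum-norm minimizer of this loss.

**Reverse replay (Q-RexDaRe).** We take one buffer containing the whole trajectory. A *sweep* performs
$$v\leftarrow v+\eta\big(r_t+\gamma V_k(s_{t+1})-\langle\phi_t,v\rangle\big)\phi_t\qquad\text{for }t=T,T-1,\dots,1 .$$
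Starting from $v=w_k$, the algorithm makes one or more sweeps and sets $w_{k+1}=v$. We call it *converged* in the limit of infinitely many sweeps.

## 4 Main Results

**Theorem 1 (Upper bounds with data reuse).** *Let Assumptions 1–3 hold and $T\ge C\kappa\tau\ell^2$. Define*
$$
\mathcal E_{\rm rev}=C\ell^3\omega\left(H^2\sqrt{\frac\kappa T}+\frac{H^3\kappa\sqrt d}{T}\right),\qquad
\mathcal E_{\rm unif}=\mathcal E_{\rm rev}+C\ell^3\,\frac{H^2\kappa\sqrt{d\tau}}{T}.
$$
*For FQI let $\mathcal E=\mathcal E_{\rm unif}$. For Q-RexDaRe with $\eta=160\kappa\ell/T$ and any number of sweeps, let $\mathcal E=\mathcal E_{\rm rev}$. If $\mathcal E\le\sqrt H$, then with probability at least $1-\delta$,*
$$\|Q_k-Q^*\|_\infty\le\mathcal E\qquad\text{for all }k\ge CH\ell^2 .$$
*For FQI, it suffices to solve each regression up to excess loss $T^{-2}$.*

On a very large state space, $\omega$ can be as large as $\sqrt d$. For linear MDPs, only the number of actions matters for the learned policy.

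**Theorem 2 (Arbitrary state spaces).** *Consider a linear MDP with $A$ actions, in which $r_t$ and $s_{t+1}$ are independent given $(s_t,a_t)$. Let Assumptions 1–3 hold and $T\ge C\kappa\tau\ell^2$. Let $\mathcal E'$ be $\mathcal E_{\rm unif}$ with $\omega$ replaced by $C\sqrt{\log(AT/\delta)}$, and suppose $\mathcal E'\le\sqrt H$. For any fixed state $s$, with probability at least $1-\delta$, FQI and its greedy policies $\pi_k$ satisfy*
$$\max_a|Q_k(s,a)-Q^*(s,a)|\le\mathcal E',\qquad V^*(s)-V^{\pi_k}(s)\le3H\mathcal E'\qquad\text{for all }k\ge CH\ell^2.$$

For the lower bounds, an *instance* is a finite MDP with a behaviour policy that satisfies Assumptions 1–3 and has dimension at most $d$ and $|\Phi|\le d^2$. In particular, $\omega\le C\sqrt{\log d}$.

**Theorem 3 (The price of reuse).** *Let $d\ge C$, $\kappa\ge CdH$ and $T\ge C\kappa\log^2T$. Put*
$$\rho=H^2\sqrt{\frac\kappa T}+\frac{H^3\kappa\sqrt d}{T},\qquad\epsilon_0=c\min\{H,\rho\}.$$
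*There is a linear MDP instance with $\tau=4$ on which FQI satisfies the following with probability at least $1/10$.*

1. *$\|Q_k-Q^*\|_\infty\ge\epsilon_0$ for every $k$.*
2. *For every $k\ge5H$, the greedy policy loses at least $\epsilon_0$ at a fixed state.*
3. *If $T\le cH^2\kappa\sqrt d$, then $\|Q_k-Q^*\|_\infty\ge c\,2^{k/(2H)}$ for every $k$.*

*The same holds for converged Q-RexDaRe with any $\eta\in(0,1]$. For FQI with $T\ge CH^2\kappa\sqrt d\log d$, items 1 and 2 also hold if $V_k$ is truncated to $[0,H]$.*

**Theorem 4 (The price of ignoring order).** *Let $d\ge C$, $\kappa\ge Cd$, $\tau\ge3$ and $C\kappa\tau\log^2T\le T\le c\kappa d\tau$. There is an instance on which, with probability at least $9/10$,*
$$\|\hat{\mathcal T}w-w^*\|_\phi\ge c\,\frac{\kappa\sqrt{d\tau}}T\qquad\text{for every }w .$$

Let $T^*(\epsilon)$ be the least $T_0$ such that, for all $T\ge T_0$, FQI with a suitable number of iterations has error at most $\epsilon$ with probability $0.95$ on every instance.

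**Corollary 1 (Sample complexity of FQI).** *Let $d\ge C$, $\kappa\ge CdH$, $\tau\ge4$ and $\epsilon\le c\sqrt H$. If $\tau\le H^2$ or $H=O(1)$, then $T^*(\epsilon)$ equals the expression in (1) up to logarithmic factors.*

**Remarks.**

1. Take $\gamma=3/4$, $\kappa\asymp d$ and $T=cd^{3/2}$. On the instance of Theorem 3, Q-Rex has error $\tilde O(d^{-1/4})$ by Theorem 1 of Agarwal et al. (2021). On the same trajectory, FQI diverges with constant probability. Early stopping does not help, by item 1.
2. Theorem 4 holds for every target $w$, so fresh data do not help least squares there. With fixed $\gamma$, $\kappa\asymp\tau\asymp d$ and $T=d^2\,\mathrm{polylog}\,d$, FQI has error $\tilde\Omega(1)$, while Q-RexDaRe has error $\tilde O(d^{-1/2})$.

## 5 Overview of the Analysis

We suppress $H$, $\omega$ and logarithms. Write $w_{k+1}=\mathcal Tw_k+\xi_k$. For a fixed target, the martingale part of the regression error has size $\sqrt{\kappa/T}$ in each direction and Euclidean length $\sqrt{\kappa d/T}$. The upper bound has three steps.

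(1) A union bound over all targets spoils the directional estimate but not the Euclidean one, which already pays for $d$ dimensions. Thus $\|\xi_k\|_2\lesssim\sqrt{\kappa d/T}$ however much the targets overfit.

(2) The iterates therefore lie near a deterministic set: the points reached by the *true* Bellman operator under perturbations of this length. Euclidean balls are small in $\|\cdot\|_\phi$, and $\mathcal T$ contracts that norm. The set has entropy integral $\sqrt{\kappa d/T}$, compared with $\sqrt d$ for all bounded value functions.

(3) Chaining over this set bounds the overfitting by $\sqrt{\kappa/T}\cdot\sqrt{\kappa d/T}=\kappa\sqrt d/T$. No smoothness of the maximum is needed, and the empirical operator need not contract.

For Theorem 3 we use order $d$ pairs of identical actions, each sampled about $m=T/\kappa$ times. The empirical transitions of pair $j$ differ by $g_j\approx\pm m^{-1/2}$. On reuse, this error is multiplied by itself and contributes $g_j^2\approx1/m$, always with the same sign. A feature of constant norm adds these contributions to obtain $\sqrt d/m$. Feeding the sum back into the targets gives a loop whose gain exceeds one when $m\ll\sqrt d$.

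## 6 Discussion

Both departures of Q-Rex from ordinary replay matter: giving up either fresh data or the reverse order can cost a polynomial factor.

Some gaps remain. The $\kappa\sqrt d$ threshold carries $H^2$ in the divergence result and $H^{5/2}$ in Theorem 1. We have not determined the horizon dependence of the $\sqrt\tau$ term, or the right dependence on large $\omega$. Our lower bounds concern converged, unregularized inner loops, and do not cover short inner loops or ridge penalties.

## A Basic Structural Lemmas

Let $\mathcal F_t$ contain the history up to and including $(s_t,a_t)$, and put
$$\varepsilon_t(w)=r_t+\gamma V_w(s_{t+1})-\langle\phi_t,\mathcal Tw\rangle .$$
Then $\mathbb E[\varepsilon_t(w)|\mathcal F_t]=0$, $|\varepsilon_t(w^*)|\le H$, and $|\varepsilon_t(w)-\varepsilon_t(w')|\le2\|w-w'\|_\phi$.

A *noise field of scale $\sigma$* is a map $N(w)=\sum_{t\le T}W_t\varepsilon_t(w)$, where $W_t\in\mathbb R^d$ is $\mathcal F_t$-measurable and $\sum_tW_tW_t^\top\preceq\sigma^2I$ almost surely. By Cauchy–Schwarz,
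$$\|N(w^*)\|_2\le\sigma\sqrt T H,\qquad\|N(w)-N(w')\|_2\le2\sigma\sqrt T\|w-w'\|_\phi.\tag{2}$$

We use the notation
$$\mathbb B(R)=\{w:\|w-w^*\|_\phi\le R\},\qquad J(\mathcal W)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal W,\|\cdot\|_\phi,r)}\,dr,$$
$$G=\frac1T\sum_t\Sigma^{-1/2}\phi_t\phi_t^\top\Sigma^{-1/2},\qquad \Pi_t=(I-\eta\phi_1\phi_1^\top)\cdots(I-\eta\phi_t\phi_t^\top),\qquad\Pi_0=I.$$
The next three lemmas are proved in Appendix G.

**Lemma 1.** *If $T\ge C\kappa\tau\ell^2$, then with probability at least $1-\delta$ we have $\|G-I\|\le\vartheta:=C\ell\sqrt{\kappa\tau/T}\le1/2$.*

**Lemma 2.** *If $T\ge C\kappa\tau\ell^2$ and $\eta=160\kappa\ell/T$, then $\|\Pi_T\|\le T^{-2}$ with probability at least $1-\delta$.*

**Lemma 3.** *Let $N$ have scale $\sigma$. Fix a subset $K$ of the Euclidean unit ball, a set $\mathcal W\subset\mathbb B(R)$, and $u\ge1$. With probability at least $1-Ce^{-u}$, for all $x\in K$ and $w\in\mathcal W$,*
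$$|\langle x,N(w^*)\rangle|\le C\sigma H(C_K+\sqrt u),\qquad|\langle x,N(w)-N(w^*)\rangle|\le C\sigma\big(R(C_K+\sqrt u)+J(\mathcal W)\big).$$

Let $\mathcal R=\{2H,H,H/2,\dots\}\cap[H/\sqrt T,2H]$. Apply Lemma 3 with $K$ the unit ball and $\mathcal W=\mathbb B(R)$, for which $C_K\le C\sqrt d$ and $J(\mathcal W)\le CR\sqrt d$. With probability at least $1-\delta$, for all $R\in\mathcal R$,
$$\|N(w^*)\|_2\le C\sigma H\sqrt{d\ell},\qquad\sup_{w\in\mathbb B(R)}\|N(w)-N(w^*)\|_2\le C\sigma R\sqrt{d\ell}.\tag{3}$$
Below, a constant multiple of $\delta$ in a failure probability is absorbed by rescaling $\delta$.

## B Bounding the Effect of Data Reuse

Put $L=\lceil H\log T\rceil$, so that $\gamma^L\le1/T$. Let $\mathcal W(a,b)$ consist of all points $v_0,\dots,v_L$ of all sequences
$$v_0=0,\qquad v_i=\mathcal Tv_{i-1}+y+y_i,\qquad\|y\|_2\le a,\quad\|y_i\|_2\le b .$$
This set does not depend on the data.

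**Lemma 4 (Reachable value functions).**
$$J\big(\mathcal W(a,b)\cap\mathbb B(R)\big)\le CR\sqrt{\log(2L)}+C\omega H(a+\sqrt L\,b)\log(2d).$$

*Proof.* We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any norm, the Euclidean unit ball $B_2$ satisfies
$$\log\mathcal N(B_2,\|\cdot\|,r)\le C(\mathbb E\|g\|)^2/r^2,$$
where $g$ is standard Gaussian. Dudley's inequality gives $\mathbb E\|g\|_\phi\le C\omega$.

Move $y$ and each $y_i$ by at most $r/(2H)$ in $\|\cdot\|_\phi$. Since $\mathcal T$ is a contraction, each $v_i$ moves by at most $r$. Covering the $L+1$ balls separately therefore gives
$$\log\mathcal N(\mathcal W(a,b),\|\cdot\|_\phi,r)\le\log(L+1)+C\omega^2H^2(a^2+Lb^2)/r^2 .$$
Integrate the square root of this bound over $R/d\le r\le2R$. For $r<R/d$ use the volume bound $d\log(CR/r)$, whose square root integrates to at most $CR$. ∎

**Proposition 5.** *Let $T\ge\max\{d,14\}$ and let $N$ have scale $\sigma\ge T^{-1/2}$. Let $\alpha,\beta\ge0$ satisfy*
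$$\mathcal E_0:=C\ell^{3/2}\big(\beta H^2+\omega\sigma H^2+\omega\sigma\alpha H^3\big)\le\sqrt H .$$
*With probability at least $1-\delta$, the following holds for every sequence $w_0=0$, $w_{k+1}=\mathcal Tw_k+\xi_k$. Suppose there is $y$ with $\|y\|_2\le\alpha H$ such that, for all $k$ and all $R\in\mathcal R$,*
$$w_k\in\mathbb B(R)\quad\Longrightarrow\quad\|\xi_k-y\|_2\le\alpha R\ \text{ and }\ \|\xi_k-N(w_k)\|_2\le\beta H.\tag{4}$$
*Then $\|w_k-w^*\|_\phi\le\mathcal E_0$ for all $k\ge CH\ell^2$.*

*Proof.* The hypothesis forces $H\le T$, so $\log(2L)$ and $\log(2d)$ are at most $C\ell$. For each $R\in\mathcal R$, apply Lemma 3 with $K=\Phi$, $u=C\ell$, and the set
$$\mathcal W_R=\mathcal W(\alpha H,\alpha R)\cap\mathbb B(2R).$$
We work on the intersection of these events, and write $e_k=\|w_k-w^*\|_\phi$.

*One step.* Suppose $R\in\mathcal R$ and $e_j\le R$ for $(k-L)_+\le j\le k$. Restart the recursion from $0$ at time $(k-L)_+$ with the same vectors $\xi_j$, and let $\tilde w_k$ be its value at time $k$. By contraction, $\|\tilde w_k-w_k\|_\phi\le3H/T\le R$. Together with (4), this shows $\tilde w_k\in\mathcal W_R$. By (2), $\|N(w_k)-N(\tilde w_k)\|_2\le2\sigma H$. Lemmas 3 and 4 now give
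$$
\begin{aligned}
\|\xi_k\|_\phi&\le\beta H+2\sigma H+\|N(w^*)\|_\phi+\|N(\tilde w_k)-N(w^*)\|_\phi\\
&\le\beta H+C\sqrt\ell\,\omega\sigma H+C\ell\,\omega\sigma\alpha H\,(H+\sqrt L\,R).
\end{aligned}
$$
After multiplication by $H$, the coefficient of $R$ is at most $C\ell^{3/2}\omega\sigma\alpha H^{5/2}$. If the constant in $\mathcal E_0$ is large enough, this is at most $\mathcal E_0/(8\sqrt H)\le1/8$. Hence
$$H\|\xi_k\|_\phi\le\mathcal E_0/4+R/8.\tag{5}$$

*Induction.* For $j<k$, contraction gives
$$e_k\le\gamma^{k-j}e_j+H\max_{j\le i<k}\|\xi_i\|_\phi .$$
Take $j=0$ and use $e_0\le H$. Induction using (5) with $R=2H$ shows that $e_k\le2H$ for all $k$.

Next suppose that $e_j\le R$ for all $j\ge k_0$, where $R\in\mathcal R$ and $R\ge\mathcal E_0$. For $k\ge k_0+2L$, take $j=k-L$ to get
$$e_k\le R/T+\mathcal E_0/4+R/8\le R/2.$$
Since $\mathcal E_0\ge H/\sqrt T$, we can repeat this until the radius falls below $\mathcal E_0$. That takes at most $C\log T$ rounds. ∎

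## C Proof of Theorem 1

We verify (4) for each algorithm.

**FQI.** Take
$$W_t=\tfrac1T\Sigma^{-1}\phi_t\,\mathbf 1\Big\{\textstyle\sum_{i\le t}\phi_i\phi_i^\top\preceq2T\Sigma\Big\}.$$
Then $N$ has scale $\sigma=\sqrt{2\kappa/T}$, and $\bar N=\Sigma^{1/2}N$ is a noise field of scale $\sqrt{2/T}$. On the event of Lemma 1 all indicators equal one, so
$$\xi_k=\Sigma^{-1/2}G^{-1}\bar N(w_k)+o_k .$$
Here $o_k$ is the optimization error. The empirical covariance is at least $I/(2\kappa)$, so $\|o_k\|_2\le\sigma/\sqrt T$.

Set $y=\Sigma^{-1/2}G^{-1}\bar N(w^*)$. Apply (3) to $\bar N$, and use $\|G^{-1}\|\le2$ and $\|G^{-1}-I\|\le2\vartheta$. This gives $\|y\|_2\le\alpha H$ and (4), with
$$\alpha=C\sqrt{\kappa d\ell/T},\qquad\beta=C(\vartheta\alpha+\sigma).$$
Thus $\mathcal E_0\le\mathcal E_{\rm unif}$, and Proposition 5 applies.

This argument uses the behaviour policy only through the event $\|G-I\|\le\vartheta$. On that event it is valid for any fixed matrix $\Sigma\succeq I/\kappa$. We use this fact in Appendix D.

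**Q-RexDaRe.** Take $W_t=\eta\Pi_{t-1}\phi_t$. Since $\eta\le1$,
$$\Pi_{t-1}\Pi_{t-1}^\top-\Pi_t\Pi_t^\top=\eta(2-\eta\|\phi_t\|_2^2)\,\Pi_{t-1}\phi_t\phi_t^\top\Pi_{t-1}^\top\succeq W_tW_t^\top/\eta .$$
Summing over $t$ shows that $N$ has scale $\sigma=\sqrt\eta$.

One sweep maps $v-\mathcal Tw_k$ to $\Pi_T(v-\mathcal Tw_k)+N(w_k)$. After $q\ge1$ sweeps,
$$\xi_k=\Pi_T^q(w_k-\mathcal Tw_k)+\sum_{i=0}^{q-1}\Pi_T^iN(w_k).$$
Let $w_k\in\mathbb B(R)$ with $R\in\mathcal R$. Then $\|w_k-\mathcal Tw_k\|_2\le4H\sqrt\kappa\le4\sigma\sqrt TH$, and (2) gives $\|N(w_k)\|_2\le5\sigma\sqrt TH$. On the event of Lemma 2, uniformly in $q$,
$$\|\xi_k-N(w_k)\|_2\le14\sigma HT^{-3/2}\le\sigma R .$$
By (3), the hypotheses of Proposition 5 hold with $y=N(w^*)$, $\alpha=C\sigma\sqrt{d\ell}$ and $\beta=2\sigma$. These values give $\mathcal E_0\le\mathcal E_{\rm rev}$. ∎

## D Proof of Theorem 2

We replace the MDP by a finite linear MDP that generates almost the same data. The construction combines a barycentric spanner (Awerbuch and Kleinberg, 2008) with random discretization (Rust, 1997). We condition on $s_1$ throughout. The hypotheses imply $d,H\le T$.

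**A dominating measure.** Choose state-action pairs $z_1,\dots,z_d$ whose features maximize the absolute determinant. By Cramer's rule, $\phi(z)=\sum_ic_i(z)\phi(z_i)$ with $|c_i(z)|\le1$. Linearity of $P$ gives $\sum_ic_i(z)=1$.

Put $\nu=\frac1d\sum_iP(\cdot|z_i)$ and $p_i=dP(\cdot|z_i)/d\nu$. Then $P(\cdot|z)$ has density $p(x|z)=\sum_ic_i(z)p_i(x)$. Since $\Phi$ is separable, outside a single $\nu$-null set we have $0\le p(x|z)\le d$ for all $z$.

**The finite MDP.** Let $\theta=\delta/T^2$ and $n=\lceil(T/\delta)^C\rceil$. Draw $x_1,\dots,x_n$ independently from $\nu$. Call the draw *good* if
$$\Big|\frac1n\sum_lp_i(x_l)f(x_l)-\int p_if\,d\nu\Big|\le\frac\theta d\qquad\text{for all }i\le d\text{ and }f\in\{1,V^*/H\}.$$
By Hoeffding's inequality, this fails with probability at most $4d\,e^{-2n\theta^2/d^4}\le\delta d^{-T}$.

For a good draw, keep the states $x_l$, $s$, $s_1$ and the states of the $z_i$. Define $\tilde P(\cdot|z)$ by placing mass $(1-\theta)p(x_l|z)/n$ on each $x_l$ and the remainder on $s$. The remainder lies in $[0,2\theta]$. All these masses are linear in $\phi(z)$, so with unchanged rewards we obtain a linear MDP.

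Its features span $\mathbb R^d$ and have $\omega\le C\sqrt{\log(AT/\delta)}$. Also $|(\tilde P-P)V^*|\le4\theta H$, so its optimal Q-function is within $4\theta H^2$ of $Q^*$.

**Transfer.** Let $F$ be an event determined by the trajectory. In its probability under $\tilde P$, keep only paths that visit $T$ distinct indices $l$ and never use the remainder. The resulting sum is defined for good and bad draws alike, and is at most $d^T$. Its expectation over the draw is
$$(1-\theta)^T\,\frac{n(n-1)\cdots(n-T+1)}{n^T}\,\mathbb P(F).$$
Therefore $\mathbb P(F)\le\mathbb E[\mathbf 1_{\rm good}\tilde{\mathbb P}(F)]+3\delta$.

Let $F$ be the event that $\|G-I\|\le\vartheta$, with the original $\Sigma$, but the first conclusion of the theorem fails. A given trajectory produces the same FQI iterates in both MDPs. Hence Appendix C gives $\tilde{\mathbb P}(F)\le C\delta$ for every good draw. Lemma 1, applied in the original MDP, now proves the first conclusion.

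**The policy.** Apply the first conclusion with failure probability $\delta/T^3$, which changes only constants. Let $D$ be the random set of states at which it fails. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta$ we have $s\notin D$ and $\nu(D)\le T^{-3}$. Then $P(D|z)\le dT^{-3}$ for all $z$. Along a trajectory $(s'_h)$ of $\pi_k$ from $s$,
$$V^*(s)-V^{\pi_k}(s)=\sum_{h\ge0}\gamma^h\,\mathbb E\big[V^*(s'_h)-Q^*(s'_h,\pi_k(s'_h))\big]\le H(2\mathcal E'+HdT^{-3})\le3H\mathcal E'.\qquad∎$$

## E Proof of Theorem 3

### E.1 The instance

Let $n=\lfloor(d-3)/4\rfloor$. The states are *home*, *hub*, and the *leaves* $\star$ and $(j,\zeta)$, for $j\le n$ and $\zeta=\pm1$. Put
$$r_{(j,\zeta)}=\tfrac12+\tfrac\zeta4,\qquad r_\star=\tfrac34+\epsilon_0/H,$$
where we may assume $\epsilon_0\le H/8$. There are $4n+3$ *basic actions*. Each has its own standard basis vector as feature.

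| Action | Available at | Reward | Next state |
|---|---|---|---|
| wait | home | $0$ | hub with probability $p$, otherwise home |
| probe$(j,1)$, probe$(j,2)$ | hub | $0$ | $(j,+1)$ or $(j,-1)$, equally likely |
| go$(x)$, for a leaf $x$ | $x$ and hub | $r_x$ | $x$ |
| leave | every leaf | $0$ | home |

Define
$$f_j=e_{{\rm probe}(j,1)}-e_{{\rm probe}(j,2)},\qquad\bar f=n^{-1/2}\sum_jf_j,\qquad Y=\{\pm\bar f,\pm f_1,\dots,\pm f_n\}.$$
At leaf $(j,\zeta)$, add one action for each $y\in Y$. It has the reward and transition of go$(j,\zeta)$, and the feature
$$e_{{\rm go}(j,\zeta)}+\tfrac\zeta2(f_j+\bar f)+3y .$$
The two probes of a pair behave identically, so adding multiples of the $f_j$ changes neither rewards nor transitions. The MDP is therefore linear.

There are at most $d^2$ features, each of norm below $7$. We divide them by $7$ to meet Assumption 1, and regard $Q_k$ as a linear function of the unscaled features.

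At the hub, the behaviour policy chooses uniformly among the $2n$ probes and go$(\star)$. At a leaf $x$, it chooses go$(x)$ or leave with equal probability. A cycle from home has mean length $1/p+3$. In one cycle, each basic action is played at least $1/(2n+1)$ times on average, with equality for probes. Thus $\Sigma$ is diagonal with smallest entry
$$\big[49(2n+1)(1/p+3)\big]^{-1}.$$
Choose $p$ to make this equal $1/\kappa$. Since $\kappa\ge CdH$, we have $p\le1/(1200H)$.

From any state-action pair, the chain is at home two steps later with probability at least $1/2$. So Assumption 2 holds with $\tau=4$.

Finally, $V^*({\rm home})\le pH^2\le H/4$, so $V^*(x)=Hr_x$ at every leaf. At the hub, go$(\star)$ beats every other action by at least $\epsilon_0$.

### E.2 A good event

The data contain only basic actions. For both algorithms, the new value of a basic action is a weighted average of its targets, with the weight of its $i$-th visit proportional to $\lambda^i$. Here $\lambda=1$ for FQI and $\lambda=1-\eta/49$ for converged Q-RexDaRe.

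Let $\hat p$ be the weighted frequency with which wait leads to the hub. Let $g_j\in[-1,1]$ be the weighted frequency of $(j,+1)$ under probe$(j,1)$ minus that under probe$(j,2)$. Put
$$m=49T/\kappa,\qquad S_1=n^{-1/2}\sum_jg_j,\qquad S_2=n^{-1/2}\sum_j\max(g_j,0)^2 .$$
We claim that, with probability at least $1/10$, every basic action is visited and
$$\hat p\le\frac1{3H},\qquad S_1\ge\frac1{20\sqrt m},\qquad S_2\ge\frac{\sqrt n}{4000m}.\tag{6}$$

By Lemma 1, with probability $0.99$ every visit count is within a factor two of its stationary mean. For a probe, that mean is $m$.

Let $m_0$ be the stationary mean count of wait. The outcomes of successive waits are independent Bernoulli$(p)$ variables. The weights are nonincreasing, so on the count event $\hat p$ is at most four times the weighted average of the first $\lfloor2m_0\rfloor$ outcomes. That average has mean $p$. Markov's inequality gives $\hat p\le400p\le1/(3H)$, outside a further event of probability $0.01$.

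Now condition on the trajectory with all signs $\zeta$ erased, and suppose that the probe counts lie in $[m/2,2m]$. The signs drawn at the probes are independent and uniform. So the $g_j$ are independent Rademacher sums with variance at least $1/(4m)$, and $S_1$ is also a Rademacher sum with at least this variance.

A Rademacher sum $X$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(X\ge\tfrac1{10}\sqrt{\mathbb EX^2}\big)\ge0.99^2/6>0.16 .$$
This yields the bound on $S_1$ with conditional probability $0.16$. For large $n$, with conditional probability $0.99$, at least $n/10$ of the $g_j$ are at least $1/(20\sqrt m)$. This yields the bound on $S_2$.

For FQI, Hoeffding's inequality also gives, with conditional probability $0.99$,
$$|S_1|\le C/\sqrt m,\qquad\max_j|g_j|\le C\sqrt{\log d/m}.\tag{7}$$
All these events hold together with probability at least $0.99\cdot0.14-0.02>0.1$. The rest of the proof is deterministic.

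### E.3 Solving the iteration

Put
$$u_{j,k}=Q_k(f_j),\qquad U_k=Q_k(\bar f),\qquad M_k=\max_{y\in Y}Q_k(y),\qquad\Delta_{j,k}=V_k(j,+1)-V_k(j,-1).$$
We first analyze the iteration in which leave is omitted from the maximum at the leaves $(j,\zeta)$. We then check that this omission changes nothing.

Since $|u_{j,k}+U_k|\le2M_k$, one of the added actions attains the maximum at $(j,\zeta)$. For $k\ge1$ this gives
$$V_k(j,\zeta)=r_{(j,\zeta)}+\gamma V_{k-1}(j,\zeta)+\tfrac\zeta2(u_{j,k}+U_k)+3M_k,\qquad u_{j,k}=\gamma g_j\Delta_{j,k-1}.\tag{8}$$
Set $Z_k=\frac12+U_k$. Subtracting the equations for the two signs yields $\Delta_{j,k}=\gamma(1+g_j)\Delta_{j,k-1}+Z_k$. Hence $Z_1=1/2$ and
$$\Delta_{j,k}=\sum_{i=0}^{k-1}\gamma^i(1+g_j)^iZ_{k-i},\qquad Z_{k+1}=\frac12+\sum_{i=0}^{k-1}q_iZ_{k-i},\qquad q_i=\frac{\gamma^{i+1}}{\sqrt n}\sum_jg_j(1+g_j)^i.\tag{9}$$

For $g\ge-1$ we have $g(1+g)^i\ge g+i\max(g,0)^2$. Therefore
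$$q_i\ge\gamma^{i+1}(S_1+iS_2)\ge0.\tag{10}$$
By induction in (9), $U_k$ and $\Delta_{j,k}$ are nonnegative and nondecreasing in $k$. So are $M_k$ and $\Gamma_k:=\sum_{i=1}^k\gamma^{k-i}M_i$. With $H_k=H(1-\gamma^k)$, equation (8) gives
$$r_xH_k+2\Gamma_k\le V_k(x)\le r_xH_k+4\Gamma_k\qquad\text{for }x=(j,\zeta).\tag{11}$$

Let $B_k=H_k/4+\Gamma_k$, which is nondecreasing. We claim that
$$V_k({\rm home})\le B_k,\qquad V_k({\rm hub})\le4B_k,\qquad V_k(\star)\le r_\star H_k+\Gamma_k.\tag{12}$$
These hold at $k=0$. If they hold at $k-1$, then (6) and (11) give
$$
\begin{aligned}
V_k({\rm home})&\le\gamma(1+3\hat p)B_{k-1}\le B_k,\\
V_k({\rm hub})&\le1+\gamma(H_{k-1}+4\Gamma_{k-1})\le4B_k,\\
V_k(\star)&\le\max\{r_\star+\gamma(r_\star H_{k-1}+\Gamma_{k-1}),\ \gamma B_{k-1}\}\le r_\star H_k+\Gamma_k .
\end{aligned}
$$
In particular, $Q_k({\rm leave})\le B_k\le V_k(j,\zeta)$ for all $k$. By induction, the iteration we analyzed is the actual one.

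### E.4 Conclusions

Let $E_k=\|Q_k-Q^*\|_\infty$ and $D_\pm=V_k(1,\pm1)-V^*(1,\pm1)$, so that $|D_\pm|\le E_k$. By (11),
$$3D_--D_+\ge2\Gamma_k,\qquad -D_+\ge\tfrac34H\gamma^k-4\Gamma_k .$$
It follows that
$$E_k\ge\Gamma_k/2,\qquad E_k\ge H\gamma^k/12.\tag{13}$$

*Item 1.* Let $h=\lceil H\rceil$. Since $\gamma^H\ge1/4$, (10) gives $\sum_{i=0}^hq_i\ge c(HS_1+H^2S_2)$. By (9), $U_k$ is at least half of this sum for $k\ge h+2$. With (6), we get $\Gamma_k\ge c_1\rho$ for $k\ge4H$, where $c_1$ is universal. Use the first bound of (13) for these $k$, and the second for $k<4H$.

*Item 2.* By (11) and (12), for $k\ge5H$,
$$Q_k({\rm go}(1,+1))-Q_k({\rm go}(\star))\ge\gamma\Gamma_{k-1}-\epsilon_0\ge c_1\rho/2-\epsilon_0 .$$
This is positive if the constant in $\epsilon_0$ is small enough. The greedy policy then avoids go$(\star)$ at the hub and loses at least $\epsilon_0$.

*Item 3.* If $T\le cH^2\kappa\sqrt d$, then (6) and (10) give $\sum_{i=0}^hq_i\ge2$. By (9) and monotonicity, $Z_{k+1}\ge2Z_{k-h}$ for $k>h$. Thus $Z_k$ doubles every $h+1\le2H$ steps. For $k\ge h+2$ we have $E_k\ge U_k/2\ge Z_k/4$. Smaller $k$ are covered by (13).

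*Truncation.* Let $T\ge CH^2\kappa\sqrt d\log d$. By (7), $H|g_j|\le1/100$ for all $j$, and
$$\sum_{i\ge0}q_i=\frac1{\sqrt n}\sum_j\frac{\gamma Hg_j}{1-\gamma Hg_j}\le H|S_1|+\frac{2H^2}{\sqrt n}\sum_jg_j^2\le\frac1{100}.$$
Then (9) gives $Z_k\le1$, $U_k\le1/100$ and $\Delta_{j,k}\le2H$. Hence $M_k\le1/50$ and $\Gamma_k\le H/50$. By (11) and (12), all leaf values lie in $[0,H]$. By induction, so do the values at the hub and at home. Truncation never acts. ∎

## F Proofs of Theorem 4 and Corollary 1

### F.1 Proof of Theorem 4

**The instance.** Let $n=\lfloor(d-1)/2\rfloor$. Let $B$ be the largest odd integer with $2B+1\le\tau$, so that $B\ge\tau/6$. Put $\chi_a=1$ for $1\le a\le n$ and $\chi_a=-1$ for $n<a\le2n$. Every state offers the same actions:

- a null action with feature $e_0$ and reward $1/2$;
- arms $a=1,\dots,2n$ with features $e_a$ and Bernoulli$(1/2)$ rewards;
- a test action with feature $e_0+n^{-1/2}\sum_a\chi_ae_a$ and reward $1/2$.

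The coordinates of every feature sum to one, so constant functions are representable. Both $\bar r$ and $V_w$ are constant. Hence the MDP is ZIBEL for any transitions, and $Q^*\equiv H/2$. We halve the features to meet Assumption 1.

The chain starts in an idle state, where the behaviour policy plays null. After each idle step, with probability $p$, it begins an *excursion* of $2B$ steps on a uniformly random arm $a$. It first plays $a$ for $B$ steps. Let $X$ be the sum of $\chi_a(r_t-\frac12)$ over these steps. For the next $B$ steps it plays $a$ if $X<0$, and null otherwise. It then returns to idle.

The state records the arm, the elapsed time and the running sum, so this policy is Markov. Actions that it does not take lead to idle.

Each arm has $\Sigma_{aa}=3B/[16n(1/p+2B)]$. Choose $p$ to make this equal $1/\kappa$. Since $\kappa\ge Cd$, we have $pB\le1/300$. From any start, the chain is idle after $2B+1$ steps with probability at least $0.99$. Assumptions 2 and 3 follow.

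**The bias.** Let $\hat r_a$ be the empirical mean reward of arm $a$. If all arms are visited, then for every $w$ the fitted values of the test and null actions differ by
$$U=n^{-1/2}\sum_aY_a,\qquad Y_a=\chi_a(\hat r_a-\tfrac12).$$
Thus $\|\hat{\mathcal T}w-w^*\|_\phi\ge|U|/2$.

Let $m=4T/\kappa$, and let $K_a$ count the excursions on arm $a$. By Lemma 1 and the preceding mixing bound, with probability at least $0.98$ the state $s_{T+1}$ is idle and $m/4\le BK_a\le2m$ for all $a$. This event depends only on the start times and arms of the excursions, which are independent of the rewards. Condition on them. The $Y_a$ are then independent.

Fix an arm with $K$ excursions, of which $J$ have $X<0$. The arm is played $B(K+J)$ times, and $D=K-2J$ is a sum of $K$ independent signs. Given these signs, its signed and centered reward sum has mean $D\,\mathbb E|X|$. By symmetry of $D$, and since $\mathbb E|X|\ge c\sqrt B$,
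$$\mathbb EY_a=\frac{\mathbb E|X|}B\,\mathbb E\frac{2D}{3K-D}=\frac{\mathbb E|X|}B\,\mathbb E\frac{2D^2}{9K^2-D^2}\ge\frac{2\,\mathbb E|X|}{9BK}\ge\frac{c\sqrt B}m .$$

The reward sum is a martingale with variance at most $BK/2$, and the number of plays is at least $BK$. So $\mathbb EY_a^2\le2/m$. Therefore
$$\mathbb EU\ge c\sqrt{nB}/m,\qquad\operatorname{Var}U\le4/m .$$
If $T\le c\kappa d\tau$, Chebyshev's inequality gives $U\ge\frac12\mathbb EU\ge c\kappa\sqrt{d\tau}/T$ with conditional probability $0.95$. ∎

### F.2 Proof of Corollary 1

The upper bound is Theorem 1 with $\omega\le C\sqrt{\log d}$.

For the lower bound, first consider the instance above. The expected number of excursions on arm $1$ is at most $Tp/(2n)\le CT/(\kappa\tau)$. If $T\le c\kappa\tau$, this arm is unseen with probability at least $1/2$. FQI then assigns it the value $0$ and has error at least $H/2$. Hence $T^*\ge c\kappa\tau$.

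It remains to consider terms of (1) that exceed $\kappa\tau$ by more than logarithmic factors. For these, the lower restrictions on $T$ in Theorems 3 and 4 hold. Theorem 3 gives the first two terms.

If $\tau\le H^2$, the second term dominates the third. If $H=O(1)$, Theorem 4 gives the third term unless that term exceeds $c\kappa d\tau$. In the latter case $\sqrt{d\tau}\le C/\epsilon$, and the first term dominates it. ∎

## G Proofs of Concentration Inequalities

Assumption 2 implies that, from any start, the chain is within $2^{-j}$ of $\mu$ after $j\tau$ steps.

### G.1 Proof of Lemma 1

Let $b=\tau\lceil\log_2(2T/\delta)\rceil$ and $\psi_t=\Sigma^{-1/2}\phi_t$. The matrices $\psi_t\psi_t^\top-I$ have norm at most $\kappa$. Under $\mu$ they have mean zero and second moment at most $\kappa I$. By the matrix Bernstein inequality (Tropp, 2012), an average of $n$ independent copies has norm at most $C(\sqrt{\kappa u/n}+\kappa u/n)$ with probability at least $1-2de^{-u}$.

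Split the times $t>b$ into residue classes modulo $b$. Each class has some size $n\ge T/(2b)$, and its law is within $n\delta/(2T)$ of $\mu^{\otimes n}$ in total variation. Take $u=\log(4db/\delta)\le C\ell$ and a union bound over the classes. With probability at least $1-\delta$, every class average has norm at most $C\sqrt{\kappa b\ell/T}$. The first $b$ times contribute at most $\kappa b/T$. Since $b\le C\tau\ell$, the lemma follows. ∎

### G.2 Proof of Lemma 2

Fix $x$, and put $v_t=\Pi_t^\top x$ and $c_t=\langle\phi_t,v_{t-1}\rangle$. Then $v_t=v_{t-1}-\eta c_t\phi_t$ and $\|v_t\|_2^2\le\|v_{t-1}\|_2^2-\eta c_t^2$.

Consider a block $t_0<t\le t_0+b$ with $b=2\tau\lceil\log_2(2\kappa)\rceil$. The hypothesis gives $\eta b\le1$. With sums taken over the block, $|\langle\phi_t,v_{t_0}\rangle|\le|c_t|+\eta\sum_i|c_i|$, and so
$$\sum_t\langle\phi_t,v_{t_0}\rangle^2\le(1+\eta b)^2\sum_tc_t^2\le4\sum_tc_t^2 .$$

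In the second half of the block, the law of $(s_t,a_t)$ given $\mathcal F_{t_0}$ is within $1/(2\kappa)$ of $\mu$. Each corresponding term on the left has conditional mean at least $\|v_{t_0}\|_2^2/(2\kappa)$. Hence
$$\mathbb E\|v_{t_0+b}\|_2^2\le\Big(1-\frac{\eta b}{16\kappa}\Big)\mathbb E\|v_{t_0}\|_2^2 .$$
Iterating over blocks and summing over an orthonormal basis of vectors $x$ gives $\mathbb E\|\Pi_T\|_F^2\le de^{-\eta T/(32\kappa)}\le\delta T^{-4}$. Markov's inequality completes the proof. ∎

### G.3 Proof of Lemma 3

For martingale differences $|\epsilon_t|\le b$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\sum_t\langle x,W_t\rangle\epsilon_t-\frac{b^2}2\sum_t\langle x,W_t\rangle^2\Big)\le1\qquad\text{for all }x.$$
Thus $\langle x,N(w^*)\rangle$ is sub-Gaussian with parameter $\sigma H\|x\|_2$. Likewise, $\langle x,N(w)-N(w')\rangle$ is sub-Gaussian with parameter $2\sigma\|x\|_2\|w-w'\|_\phi$.

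The process $(x,w)\mapsto\langle x,N(w)-N(w^*)\rangle$ on $K\times\mathcal W$ therefore has sub-Gaussian increments for the metric
$$C\sigma\big(R\|x-x'\|_2+\|w-w'\|_\phi\big).$$
This metric has diameter at most $C\sigma R$ and entropy integral at most $C\sigma(RC_K+J(\mathcal W))$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-u}$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $\sqrt u$ times its diameter. Adding the sub-Gaussian tail bound at one point proves the second inequality. The first follows in the same way from the process $x\mapsto\langle x,N(w^*)\rangle$. ∎
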